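\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Recovery Guarantee for Subspace-Informed Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of a nearly low-rank matrix when estimates of its column and row spaces are available. Fazael Ardakani, Daei, Amini, Skoglund and Fodor stated an error bound for a nuclear norm program that gives each estimated direction its own weight. We give a short proof of this bound, including noise and approximation error. Apart from linear algebra, it uses only the matrix Bernstein inequality. The main device is a norm that one round of sampling contracts and that is itself the spectral norm of a block-diagonal matrix. It replaces the separate spectral, row, column and entrywise estimates of the usual analysis. The weights are handled by one test matrix, with no change of basis. The printed statement has two slips that make it false for prior subspaces of dimension larger than the rank. We give counterexamples, and we prove the statement with repairs that its original derivation already presupposes.
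\end{abstract}

\section{Introduction}
Matrix completion asks for a matrix $X\in\mathbb R^{n\times n}$, close to one of rank $r$, given some of its entries. Let $\Omega$ be a \emph{Bernoulli$(p)$ set}, that is, a set containing each position independently with probability $p$. Let $\cP_\Omega$ set the entries outside $\Omega$ to zero. The data are
\[
Y=\cR_\Omega(X+E),\qquad \cR_\Omega=p^{-1}\cP_\Omega,\qquad \|\cR_\Omega(E)\|_F\le e .
\]
The usual estimator minimizes the nuclear norm over the matrices that fit the data.

Suppose that we also hold $r'$-dimensional estimates $\widetilde\cU,\widetilde\cV$ of the column and row spaces, where $r'\ge r$, with orthonormal bases $(\tilde u_i),(\tilde v_i)$. For weights $\lambda_i,\gamma_i\in(0,1]$, Fazael Ardakani et al.~\cite{source} consider
\begin{equation}\label{program}
\min_Z\ \|AZB\|_*\quad\text{s.t.}\quad\|Y-\cR_\Omega(Z)\|_F\le e,
\end{equation}
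where
\[
A=I-\sum_{i\le r'}(1-\lambda_i)\tilde u_i\tilde u_i^T,\qquad
B=I-\sum_{i\le r'}(1-\gamma_i)\tilde v_i\tilde v_i^T .
\]
Their main theorem bounds the error of \eqref{program} at a sampling rate determined by the weights and the principal angles. The purpose of this paper is to prove that theorem briefly and completely.

\subsection{Prior Arts}
Cand\`es and Recht~\cite{CR} analyzed the unweighted program through a dual certificate and a near-isometry on the tangent space. Gross~\cite{Gross} introduced the golfing scheme, which builds the certificate from independent batches of samples, and Recht~\cite{Recht} applied it to sampled entries. Chen~\cite{Chen} removed the joint incoherence assumption by following row and column norms along with entries. This analysis, extended in~\cite{CBSW}, needs four concentration lemmas and a recursion coupling two norms.

Aravkin et al.~\cite{Aravkin} used one weight per subspace, and Eftekhari, Yang and Wakin~\cite{EYW} analyzed that program. The argument of~\cite{source}, which has an earlier version in~\cite{early}, follows theirs, and these are the works closest to ours. It constructs adapted bases, factors $A$ and $B$ into orthogonal and block-triangular parts, and bounds the blocks. It then quotes the four lemmas of~\cite{CBSW} and states a dual certificate lemma. The construction of the certificate and the extension to noisy data are not written out in~\cite{source}.

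For exact recovery without weights, Ding and Chen~\cite{DC} reduced the logarithmic factor in the sampling rate. Hariri~\cite{Hariri} and Yan et al.~\cite{Yan} recently reached the optimal rate. The former uses trace moments, cumulants and a graph count. The latter use U-statistics and a noncommutative Rosenthal inequality. We neither use these results nor aim at their rate. Merging several error measures into one norm is an existing idea: both \cite{Yan} and Cai, Lu and You~\cite{CLY} use norms with row, column and entrywise parts.

\subsection{Contributions and key differences with prior works}
Our proof keeps the golfing iteration of~\cite{Gross}, in the Bernoulli form of~\cite{CLMW}. It also keeps the Bernstein proof of the near-isometry~\cite{Gross,Recht}, Chen's use of row and column norms as variances~\cite{Chen}, and the splitting of the error into observed and unobserved parts from~\cite{CP}. The simplifications are as follows.
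\begin{enumerate}
\item \textbf{One contraction estimate.} We measure the golfing residual \emph{before} projecting it onto the tangent space, in the norm \eqref{N}. Entrywise control then follows from Cauchy--Schwarz. One application of Bernstein's inequality replaces three of the four concentration lemmas and the coupled recursion. The remaining lemma takes three lines.
\item \textbf{No adapted bases.} One test matrix gives the subgradient inequality that \cite{EYW,source} derive in block coordinates. The principal angles enter only through the identity \eqref{power}.
\item \textbf{A choice of tangent space.} We use the tangent space of either the true subspaces or their sums with the priors. With this freedom, the only estimate needed for the weighted sign matrix is its spectral norm.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:back} defines the parameters, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:ex} shows why the printed statement needs repair, and Section~\ref{sec:end} concludes. The appendices contain the whole proof.

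\subsection{Notations}
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. On vectors, $\|\cdot\|$ is the Euclidean norm. We write $\langle Z,W\rangle=\operatorname{Tr}(ZW^T)$ and $a\vee b=\max\{a,b\}$. The standard basis is $(\be_i)$, and $\cI$ is the identity map on matrices. The orthogonal projection onto $\cU$ is $P_\cU$, and $P^\perp=I-P$. If $Z=U\Sigma V^T$ is a compact singular value decomposition (SVD), then $\sgn Z=UV^T$, with $\sgn0=0$. Logarithms are natural, and $n\ge2$.

\section{Background}\label{sec:back}
Let $X_r$ be the rank-$r$ truncated SVD of $X$, with $r$-dimensional column and row spaces $\cU,\cV$. Put $X_{r^+}=X-X_r$, $\breve\cU=\cU+\widetilde\cU$ and $\breve\cV=\cV+\widetilde\cV$.

\begin{defn}[Coherence]
\[
\eta=\frac nr\max_i\big(\|P_\cU\be_i\|^2\vee\|P_\cV\be_i\|^2\big),\qquad
\breve\eta=\frac nr\max_i\big(\|P_{\breve\cU}\be_i\|^2\vee\|P_{\breve\cV}\be_i\|^2\big).
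\]
\end{defn}

\begin{defn}[Principal angles]
The SVD provides orthonormal bases $(u_i)_{i\le r}$ of $\cU$ and $(\tilde u_j)_{j\le r'}$ of $\widetilde\cU$ such that
\begin{equation}\label{angles}
\langle u_i,\tilde u_j\rangle=\delta_{ij}\cos\theta_u(i),\qquad 0\le\theta_u(i)\le\pi/2 .
\end{equation}
We set $\theta_u(i)=\pi/2$ for $r<i\le r'$, and define $\theta_v$ in the same way. As in \cite[Lemma~1]{source}, the weights in \eqref{program} are attached to these bases.
\end{defn}

For $w\in[0,1]$ and $\theta\in[0,\pi/2]$, let
\[
f_1(w,\theta)=\sqrt{w^4\cos^2\theta+\sin^2\theta},\qquad f_2(w,\theta)=\sqrt{w^2\cos^2\theta+\sin^2\theta}.
\]
These satisfy
\begin{equation}\label{elem}
\sin\theta\le f_1\le f_2\le1,\qquad w\le f_2\le w+\sin\theta .
\end{equation}
Define
\begin{align*}
d_u&=\max_{i\le r}f_2(\lambda_i,\theta_u(i)), &
g_u&=\max_{i\le r}\frac{f_1(\lambda_i,\theta_u(i))}{f_2(\lambda_i,\theta_u(i))},\\
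a_u&=\max_{i\le r}\frac{f_2(1-\lambda_i^2,\theta_u(i))}{f_2(\lambda_i,\theta_u(i))}, &
\kappa_u(i)&=\frac{\lambda_i}{f_2(\lambda_i,\theta_u(i))}\quad(i\le r'),
\end{align*}
and define $d_v,g_v,a_v,\kappa_v$ from $\gamma$ and $\theta_v$. The three parameters printed in \cite[Theorem~1]{source} are then
\[
\alpha_1=g_ug_v,\qquad\alpha_2=d_ug_v+d_vg_u,\qquad
\alpha_3=a_ua_v+\min_{i\le r'}(1-\kappa_u(i))+\min_{i\le r'}(1-\kappa_v(i)).
\]

\section{Main results}\label{sec:main}
The matrix $X$, the priors and the weights are fixed before $\Omega$ is drawn.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $\lambda_i,\gamma_i\in(0,1]$, with $\lambda_i,\gamma_i\ge\frac12$ for $i>r$. Suppose that $\alpha_3\le\frac14$ and
\begin{equation}\label{rate}
1\ge p\ge C\max[\log(\alpha_1n),1]\,\frac{\eta r\log n}{n}\,\max\Big[\alpha_2^2\Big(1+\frac{\breve\eta}{\eta}\Big),1\Big].
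\end{equation}
Then, with probability at least $1-n^{-20}$, every solution $\widehat X$ of \eqref{program} satisfies
\begin{equation}\label{error}
\|\widehat X-X\|_F\le82\Big(\frac{\|X_{r^+}\|_*}{\sqrt p}+e\sqrt{pn}\Big).
\end{equation}
\end{thm}
\noindent The proof is in Appendix~\ref{app:main}.

\begin{rem}[Relation to the printed statement]\label{rem:repair}
For $r'=r$ this is \cite[Theorem~1]{source} as printed, with the probability made explicit. For $r'>r$ it differs in two places. Section~\ref{sec:ex} shows that the statement is false if either change is omitted.

(a) \emph{The weights with $i>r$.} Let $\alpha_3'$ be $\alpha_3$ with both minima replaced by maxima. The norms computed in \cite[Lemma~2]{source} lead to $\alpha_3'$, and the minima come from a sign slip. The condition $\alpha_3'\le\frac14$ implies both $\alpha_3\le\frac14$ and $\lambda_i,\gamma_i\ge\frac34$ for $i>r$. So Theorem~\ref{main} contains the sign-corrected statement.

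(b) \emph{The normalization of $\breve\eta$.} The printed statement divides by the dimensions of $\breve\cU,\breve\cV$ where we divide by $r$. This changes $\breve\eta$ by a factor of at most $(r+r')/r$. That factor appears in \cite[Lemma~8]{source} but is dropped from the theorem. It is absorbed into $C$ when $r'=O(r)$.
\end{rem}

\begin{rem}[A sharper condition]\label{rem:sharp}
In \cite{source}, $a_u$ stands for the norm of an off-diagonal block. The exact value of that norm is
\[
b_u=\max_{i\le r}\frac{(1-\lambda_i^2)\sin\theta_u(i)\cos\theta_u(i)}{f_2(\lambda_i,\theta_u(i))}\le a_u .
\]
Let $\alpha_3''$ be $\alpha_3'$ with $b_ub_v$ in place of $a_ua_v$. Theorem~\ref{main} also holds with $\alpha_3''$ in place of $\alpha_3$, which allows small weights on both sides. See Appendix~\ref{app:weights}.
\end{rem}

\section{Counterexamples to the printed statement}\label{sec:ex}
This section is not used in the proof. In both examples $X=uu^T$, $r=1$ and $e=0$, so \eqref{error} would make $X$ the only minimizer.

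\subsection{Small weights on the extra directions}
Let $u=n^{-1/2}(1,\dots,1)^T$, and let both priors be $\operatorname{span}(u,\be_1)$. Take $\lambda_1=1$, $\gamma_1=n^{-1/2}$ and $\lambda_2=\gamma_2=\varepsilon$. Then $\alpha_3=0$, $\alpha_2=2n^{-1/2}$, $\eta=1$ and $\breve\eta=n$. Hence \eqref{rate} allows $p=O(\log^2n/n)$ for every $\varepsilon$.

As $\varepsilon\to0$, we have $A\be_1\to n^{-1/2}u$ and $B\be_1\to\gamma_1n^{-1/2}u$. Therefore $A(X-n\be_1\be_1^T)B\to0$, while $\|AXB\|_*=\gamma_1$. For small $\varepsilon$, then, $X$ is not a minimizer unless the entry $(1,1)$ is observed.

\subsection{Normalizing by the dimension}
Let $u=(n-1)^{-1/2}(0,1,\dots,1)^T$, $\sin\theta=\frac1{10}$ and $\tilde u=\cos\theta\,u+\sin\theta\,\be_1$. Let both priors be $\operatorname{span}(\tilde u)\oplus\{u,\be_1\}^\perp$. Take $\lambda_1=\frac12$ and all other weights equal to $1$. Then $a_u\le\frac32$, $a_v=\frac1{10}$ and $\alpha_3\le\alpha_3'<0.17$. The spaces $\breve\cU=\breve\cV=\mathbb R^n$ have coherence $1$ in the printed normalization, so $p=O(\log^2n/n)$ would again be allowed.

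Obtain $w$ from $u$ by zeroing the coordinates $j$ with $(1,j)\in\Omega$. The matrix
\[
Z=X+\tan\theta\,\be_1w^T=\tilde uu^T/\cos\theta-\tan\theta\,\be_1(u-w)^T
\]
is feasible, and $\|AZB\|_*\le0.503+\|u-w\|$. On the other hand, $\|AXB\|_*=f_2(\frac12,\theta)>0.507$. Since $\mathbb E\|u-w\|^2=p\to0$, recovery fails with probability tending to one.

\section{Conclusion}\label{sec:end}
The guarantee for multi-weight matrix completion follows from one test matrix, two applications of Bernstein's inequality and a telescoping sum. The random part of the argument does not involve the weights. With $A=B=I$, it also proves the classical $\eta r\log^2n/n$ rate without joint incoherence.

\appendices
\section{Required Lemmas and Backgrounds}
\subsection{The weighted sign matrix}
Put $S=\sgn(AX_rB)$ and $G=ASB$. The column and row spaces of $S$ are $A\cU$ and $B\cV$. Since $A$ preserves $\breve\cU$ and $B$ preserves $\breve\cV$,
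\begin{equation}\label{range}
G=P_{\breve\cU}\,G\,P_{\breve\cV}.
\end{equation}

\begin{lem}\label{weights}
We have $\|G\|\le\alpha_1\le1$, $\|A^{-1}P_\cU^\perp\|\le\max_i\kappa_u(i)^{-1}$ and $\|B^{-1}P_\cV^\perp\|\le\max_i\kappa_v(i)^{-1}$.
\end{lem}
\noindent The proof is in Appendix~\ref{app:weights}.

\subsection{Support definitions}
Fix nonzero orthogonal projections $P,Q$ and a number $\rho$ with
\begin{equation}\label{coh}
\|P\be_i\|^2\vee\|Q\be_i\|^2\le\rho\qquad\text{for all }i.
\end{equation}
Summing over $i$ shows that $\rho\ge1/n$. Every matrix has the orthogonal decomposition $W=\cP_TW+W_\perp$, where
\[
\cP_TW=PW+WQ-PWQ,\qquad W_\perp=P^\perp WQ^\perp .
\]
Define
\begin{equation}\label{N}
N(W)=\sqrt\rho\,\|W\|\ \vee\ \max_i\|\be_i^TWQ\|\ \vee\ \max_j\|PW\be_j\|,
\end{equation}
and let $C_0=2\cdot10^5$.

\begin{lem}[One round]\label{round}
Let $\Omega'$ be a Bernoulli$(q)$ set with $q\ge C_0\rho\log n$, let $\cR=q^{-1}\cP_{\Omega'}$, and fix $W$. Each of the following fails with probability at most $n^{-23}$:
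\[
\text{\rm(a)}\ \ \|\cP_T(\cI-\cR)\cP_T\|_{F\to F}\le\tfrac1{20},\qquad\quad
\text{\rm(b)}\ \ N\big((\cI-\cR)\cP_TW\big)\le\tfrac1{20}N(W).
\]
\end{lem}

\begin{lem}[Unobserved directions]\label{null}
Let $G$ be any fixed matrix with $N(G)\le\sqrt\rho$. Let $k\ge1$ be an integer with $20^k\ge n\|G\|$, and let $p\ge C_0k\rho\log n$. With probability at least $1-n^{-20}$, every $H$ with $\cP_\Omega H=0$ satisfies
\begin{equation}\label{nsp}
\|H\|_F\le\frac2{\sqrt p}\|H_\perp\|_*,\qquad|\langle\cP_TG,H\rangle|\le\frac1{10}\|H_\perp\|_* .
\end{equation}
\end{lem}
\noindent Both lemmas are proved in Appendix~\ref{app:prob}.

\section{Proof of Theorem \ref{main}}\label{app:main}
Set
\[
\rho=\frac rn\big(\eta\vee400\alpha_2^2\breve\eta\big),\qquad k=\lceil\max[\log(\alpha_1n),1]\rceil,\qquad C=800C_0 .
\]
Then \eqref{rate} gives $p\ge C_0k\rho\log n$, and Lemma~\ref{weights} gives $20^k\ge n\|G\|$.

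\emph{Step 1: the projections.} We choose $P,Q$ whose ranges contain $\cU,\cV$ respectively, and which satisfy \eqref{coh} and
\begin{equation}\label{goal}
N(G)\le\sqrt\rho,\qquad\kappa\|A^{-1}P^\perp\|\,\|B^{-1}Q^\perp\|\le1,\qquad\|G_\perp\|\le\kappa-\tfrac3{20},
\end{equation}
with $\kappa=\frac14$.

By \eqref{elem}, the three terms of $\alpha_3$ are nonnegative, so $a_ua_v\le\frac14$. After transposing the problem if necessary, $a_u\le\frac12$. By \eqref{elem} again, $1-\lambda_i^2\le\frac12$ for $i\le r$. Thus $\lambda_i\ge\frac12$ for all $i\le r'$, and so
\[
\|A^{-1}\|\le2,\qquad d_u\ge\tfrac12,\qquad\|G\|\le g_v\le2\alpha_2 .
\]
By \eqref{range}, each row and column of $G$ has norm at most $2\alpha_2\sqrt{\breve\eta r/n}\le\sqrt\rho$. As $\|G\|\le1$, we get $N(G)\le\sqrt\rho$ for any $P,Q$.

If $\alpha_2\ge\frac1{20}$, take $P=P_{\breve\cU}$ and $Q=P_{\breve\cV}$. Then \eqref{coh} holds because $\rho\ge\breve\eta r/n$. Also $A^{-1}P^\perp=P^\perp$, $B^{-1}Q^\perp=Q^\perp$ and $G_\perp=0$, which gives \eqref{goal}.

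If $\alpha_2<\frac1{20}$, take $P=P_\cU$ and $Q=P_\cV$. Then \eqref{coh} holds and $\|G_\perp\|\le g_v\le\frac1{10}$. At $(\gamma_i,\theta_v(i))$ with $i\le r$, \eqref{elem} gives $f_2\le\gamma_i+f_1\le\gamma_i+f_2/10$, so $\kappa_v(i)\ge\frac9{10}$. For $i>r$ we have $\kappa_v(i)=\gamma_i\ge\frac12$. Lemma~\ref{weights} yields $\|B^{-1}Q^\perp\|\le2$, and \eqref{goal} follows.

Lemma~\ref{null} now applies, and we work on the event \eqref{nsp}.

\emph{Step 2: growth of the objective.} Let $\cP_\Omega H=0$, and put
\[
F=\sgn(H_\perp),\qquad S'=\kappa A^{-1}FB^{-1}.
\]
Since $F=P^\perp FQ^\perp$, we have $\langle F,X_r\rangle=0$, and \eqref{goal} gives $\|S'\|\le1$. The columns of $S'$ lie in $A^{-1}\cU^\perp=(A\cU)^\perp$, and its rows lie in $(B\cV)^\perp$. They are orthogonal to those of $S$, so $\|S+S'\|\le1$. By duality of the spectral and nuclear norms, \eqref{nsp} and \eqref{goal},
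\begin{align}
\|A(X_r+H)B\|_*&\ge\langle S+S',A(X_r+H)B\rangle\notag\\
&=\|AX_rB\|_*+\langle\cP_TG,H\rangle+\langle G_\perp,H_\perp\rangle+\kappa\|H_\perp\|_*\notag\\
&\ge\|AX_rB\|_*+\tfrac1{20}\|H_\perp\|_*\ \ge\ \|AX_rB\|_*+\tfrac{\sqrt p}{40}\|H\|_F .\label{growth}
\end{align}

\emph{Step 3: noise and approximation error.} Write $\widehat X-X=H+D$ with $D=\cP_\Omega(\widehat X-X)$, so that $\cP_\Omega H=0$. Both $X$ and $\widehat X$ are feasible. Hence $\|D\|_F\le2pe$ and $\|D\|_*\le2pe\sqrt n$. Now $X_r+H=\widehat X-X_{r^+}-D$, the matrix $\widehat X$ is optimal, and $\|A\|,\|B\|\le1$. Therefore
\[
\|A(X_r+H)B\|_*\le\|AXB\|_*+\|X_{r^+}\|_*+\|D\|_*\le\|AX_rB\|_*+2\|X_{r^+}\|_*+2pe\sqrt n .
\]
Comparing with \eqref{growth} gives $\|H\|_F\le80(\|X_{r^+}\|_*/\sqrt p+e\sqrt{pn})$. Adding $\|D\|_F\le2e\sqrt{pn}$ proves \eqref{error}.\qed

\section{Proofs of Lemmas \ref{round} and \ref{null}}\label{app:prob}
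We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp}. Let $J_m$ be finitely many independent, mean-zero $d_1\times d_2$ random matrices. Suppose that $\|J_m\|\le L$ almost surely and $\|\sum\mathbb EJ_mJ_m^T\|\vee\|\sum\mathbb EJ_m^TJ_m\|\le\sigma^2$. Then, for $s>0$,
\[
\mathbb P\Big\{\Big\|\sum J_m\Big\|\ge s\Big\}\le(d_1+d_2)\exp\Big(\frac{-s^2/2}{\sigma^2+Ls/3}\Big).
\]

\begin{proof}[Proof of Lemma \ref{round}]
The map $\cI-\cR$ multiplies the entry $(i,j)$ by $\xi_{ij}=1-q^{-1}1_{\{(i,j)\in\Omega'\}}$. These variables are independent and centered, with $|\xi_{ij}|\le1/q$ and $\mathbb E\xi_{ij}^2\le1/q$. Suppose that $M_{ij}$ are fixed square matrices of order at most $2n^2$, and that for some $t>0$,
\begin{equation}\label{hyp}
\|M_{ij}\|\le\rho t,\qquad\Big\|\sum M_{ij}M_{ij}^T\Big\|\vee\Big\|\sum M_{ij}^TM_{ij}\Big\|\le\rho t^2 .
\end{equation}
Bernstein's inequality with $L=\rho t/q$ and $\sigma^2=\rho t^2/q$ gives
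\begin{equation}\label{bern}
\mathbb P\Big\{\Big\|\sum\xi_{ij}M_{ij}\Big\|\ge\frac t{60}\Big\}\le4n^2\exp\Big(-\frac q{7240\rho}\Big)\le n^{-23}.
\end{equation}

(a) View $\phi_{ij}=\cP_T(\be_i\be_j^T)$ as a vector in $\mathbb R^{n^2}$, and let $M_{ij}=\phi_{ij}\phi_{ij}^T$. Then $\sum\xi_{ij}M_{ij}=\cP_T(\cI-\cR)\cP_T$. We have $\|\phi_{ij}\|^2=1-\|P^\perp\be_i\|^2\|Q^\perp\be_j\|^2\le2\rho$, and so $\sum M_{ij}^2\preceq2\rho\sum M_{ij}=2\rho\cP_T$. Thus \eqref{hyp} holds with $t=2$, and \eqref{bern} gives (a).

(b) By scaling, assume $N(W)=1$, and put $Z=\cP_TW$. From $Z=PWQ^\perp+WQ$ and \eqref{coh}, every row of $Z$ has norm at most $2$. By symmetry, so does every column. By Cauchy--Schwarz,
\[
|Z_{ij}|\le\|P\be_i\|\,\|PW\be_j\|+\|\be_i^TWQ\|\,\|Q\be_j\|+\|P\be_i\|\,\|W\|\,\|Q\be_j\|\le3\sqrt\rho .
\]
For any matrix $K$ we have $N(K)=\|\cL(K)\|$, where
\[
\cL(K)=\sqrt\rho\,K\ \oplus\ \bigoplus_i\be_i^TKQ\ \oplus\ \bigoplus_jPK\be_j
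\]
is block diagonal with rectangular blocks, and has order $n^2+2n$. Let $M_{ij}=Z_{ij}\cL(\be_i\be_j^T)$. Since $\cL$ is linear, $\|\sum\xi_{ij}M_{ij}\|=N((\cI-\cR)Z)$.

The only blocks of $\cL(\be_i\be_j^T)$ that can be nonzero are $\sqrt\rho\,\be_i\be_j^T$, $\be_j^TQ$ and $P\be_i$. Each has norm at most $\sqrt\rho$, so $\|M_{ij}\|\le3\rho$. The matrix $\sum M_{ij}M_{ij}^T$ is block diagonal, with blocks
\[
\rho\operatorname{diag}\Big(\sum_jZ_{ij}^2\Big)_{i\le n},\qquad
\sum_jZ_{ij}^2\|Q\be_j\|^2\ \ (i\le n),\qquad
\sum_iZ_{ij}^2(P\be_i)(P\be_i)^T\ \ (j\le n).
\]
Each has norm at most $4\rho$. Exchanging rows and columns gives the same bound for $\sum M_{ij}^TM_{ij}$. Thus \eqref{hyp} holds with $t=3$, and \eqref{bern} gives (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{null}]
Since $\rho\ge1/n$ and $p\le1$, the hypothesis gives $pn\ge10^5$ and $k\le n$. Realize $\Omega$ as the union of independent Bernoulli$(q)$ sets $\Omega_1,\dots,\Omega_k$, where $q=1-(1-p)^{1/k}\ge p/k$. Put
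\[
W_0=G,\qquad W_l=(\cI-q^{-1}\cP_{\Omega_l})\cP_TW_{l-1}.
\]
Apply Lemma~\ref{round}(a) to $\Omega$ and to each $\Omega_l$. Apply Lemma~\ref{round}(b) to each $\Omega_l$ and $W_{l-1}$, conditionally on the earlier sets. All these bounds hold except with probability $(2k+1)n^{-23}\le n^{-20}$. They give
\[
\|W_l\|\le N(W_l)/\sqrt\rho\le20^{-l},\qquad\|\cP_TW_k\|_F\le20^{-k}\sqrt n\,\|G\|\le n^{-1/2}.
\]

Let $\cP_\Omega H=0$. By (a) for $\Omega$,
\[
\tfrac{19}{20}\,p\,\|\cP_TH\|_F^2\le\|\cP_\Omega\cP_TH\|_F^2=\|\cP_\Omega H_\perp\|_F^2\le\|H_\perp\|_F^2 .
\]
Hence $\|H\|_F^2\le(1+\frac{20}{19p})\|H_\perp\|_F^2\le\frac4p\|H_\perp\|_*^2$, which is the first claim.

Because $H$ vanishes on $\Omega_l$,
\[
\langle\cP_TW_{l-1},H\rangle=\langle W_l,H\rangle=\langle W_l,H_\perp\rangle+\langle\cP_TW_l,H\rangle .
\]
Summing over $l$ and using the first claim, we obtain
\[
|\langle\cP_TG,H\rangle|\le\sum_{l=1}^k\|W_l\|\,\|H_\perp\|_*+\|\cP_TW_k\|_F\|H\|_F
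\le\Big(\frac1{19}+\frac2{\sqrt{pn}}\Big)\|H_\perp\|_*\le\frac1{10}\|H_\perp\|_* .\qedhere
\]
\end{proof}

\section{Proofs of Lemma \ref{weights} and Remark \ref{rem:sharp}}\label{app:weights}
\begin{proof}[Proof of Lemma \ref{weights}]
For every integer $m$ and every vector $x$,
\begin{equation}\label{power}
\|A^mx\|^2=\|x\|^2+\sum_{i\le r'}(\lambda_i^{2m}-1)\langle\tilde u_i,x\rangle^2 .
\end{equation}
Let $x=\sum c_iu_i\in\cU$. By \eqref{angles}, the cases $m=1,2$ read
\[
\|Ax\|^2=\sum c_i^2f_2^2(\lambda_i,\theta_u(i)),\qquad\|A^2x\|^2=\sum c_i^2f_1^2(\lambda_i,\theta_u(i)).
\]
Hence $\|AP_{A\cU}\|\le g_u\le1$, and likewise $\|P_{B\cV}B\|\le g_v\le1$. Since $G=(AP_{A\cU})S(P_{B\cV}B)$, this gives $\|G\|\le\alpha_1\le1$.

Now let $x\perp\cU$ be a unit vector. By \eqref{angles}, the vectors $P_\cU^\perp\tilde u_i$ are orthogonal and have norms $\sin\theta_u(i)$. The case $m=-1$ and Bessel's inequality give
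\[
\|A^{-1}x\|^2\le1+\max_i(\lambda_i^{-2}-1)\sin^2\theta_u(i)=\max_i\kappa_u(i)^{-2}.
\]
The same argument applies to $B$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\begin{proof}[Proof of Remark \ref{rem:sharp}]
Steps 2 and 3 of Appendix~\ref{app:main} work for any $\kappa$ satisfying \eqref{goal}, so only Step 1 changes. Take $P=P_\cU$, $Q=P_\cV$ and $\kappa=\min_i\kappa_u(i)\cdot\min_i\kappa_v(i)$. Then \eqref{coh} holds, and Lemma~\ref{weights} gives the middle condition of \eqref{goal}. By \eqref{angles},
\[
PA^2u_i=f_2^2(\lambda_i,\theta_u(i))\,u_i,\qquad P^\perp A^2u_i=-(1-\lambda_i^2)\cos\theta_u(i)\,P^\perp\tilde u_i .
\]
Both families are orthogonal. Comparing with the formula for $\|Ax\|^2$ above gives $\|PAP_{A\cU}\|\le d_u$ and $\|P^\perp AP_{A\cU}\|\le b_u$, and similarly for $B$. Thus $\|PG\|\vee\|GQ\|\le\alpha_2$ and $\|G_\perp\|\le b_ub_v$. The first bound, with \eqref{range} and $\|G\|\le1$, gives $N(G)\le\sqrt\rho$. The second, with $xy\ge x+y-1$ on $[0,1]^2$, gives $\kappa-\|G_\perp\|\ge1-\alpha_3''\ge\frac34$. So \eqref{goal} holds.
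\end{proof}

\end{document}
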